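\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Lip}{Lip}
\newcommand{\p}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{An Elementary Proof of Synchronization on High-Dimensional Random Geometric Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Kuramoto model describes oscillators coupled along the edges of a graph. Abdalla, Bandeira and Invernizzi proved that identical oscillators synchronize, with high probability, on the random geometric graph with $n$ vertices and edge density $p$ on the sphere $\mathbb{S}^{d-1}$, in two regimes of $n$, $p$ and $d$.

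We give one short proof for the range $np\ge C\log n$, $d\ge C\log^3 n$, where $C$ is a large absolute constant. This range contains both regimes. The geometric input is that two spherical caps with almost orthogonal centers are almost independent. The rest is linear algebra and the Chernoff bound for a binomial variable.
\end{abstract}

\section{Introduction}

Oscillators that influence one another often settle into a common rhythm, and the model of Kuramoto \cite{kuramoto} is the standard setting in which to ask when they do. Let $G$ be a simple graph on $[n]$ with adjacency matrix $A=(a_{jk})$, and give each vertex a phase $\theta_j\in\mathbb{R}/2\pi\mathbb{Z}$. For identical oscillators, viewed in a rotating frame, the model reads
\begin{equation*}
\frac{d\theta_j}{dt}=-\sum_{k=1}^n a_{jk}\sin(\theta_j-\theta_k).
\end{equation*}
Up to a rescaling of time, this is the gradient flow of the energy
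\begin{equation}\label{eq:energy}
E_G(\theta)=\sum_{j,k}a_{jk}\bigl(1-\cos(\theta_j-\theta_k)\bigr).
\end{equation}
States in which all phases agree minimize $E_G$. The graph is called globally synchronizing when there is no other local minimum.

\subsection{Synchronization on random graphs}

For the Erd\H{o}s--R\'enyi graph, the question was studied by Ling, Xu and Bandeira \cite{LXB} and by Kassabov, Strogatz and Townsend \cite{KST}, and was settled down to the connectivity threshold in \cite{expander}. Abdalla, Bandeira and Invernizzi \cite{ABI} considered the random geometric graph $G(n,p,d)$ on the sphere, whose edges are dependent. Their main theorem says that, for a suitable absolute constant $C$, this graph is globally synchronizing with high probability in each of two regimes:
\begin{enumerate}
\item $np\ge C\log^2 n$, $p<1/2$ and $d\ge C(n^2p^2+\log^4 n)\log^4 n$, where the failure probability is $n^{-\Omega(1)}$;
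\item $np\ge C\log^{10}n$ and $d\ge C\log^3 n$.
\end{enumerate}
They verify a spectral criterion from \cite{KST}. The first regime rests on a coupling with Erd\H{o}s--R\'enyi graphs from \cite{LMSYtest}, and the second on an eigenvalue bound proved by the trace method in \cite{LMSYexp}.

The closest work to this note is that of Fernandez V and Zhu \cite[Theorem 2.5]{FZ}. They prove synchronization when $np\ge C\log n$, $d\ge C\log(1/p)$ and $p$ is below a small constant. They bound the spectrum of the cap operator with spherical harmonics and pass to the sample with a covariance estimate in Hilbert space. Building on \cite{KRM}, they then combine a Banach-space decoupling inequality with the matrix Chernoff inequality, and they conclude with the expander criterion of \cite{expander}. Deterministic criteria with shorter proofs are due to Rakoto Endor and Waldspurger \cite{REW} and to McRae \cite{mcrae}.

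We prove the theorem of \cite{ABI} without invoking any of these results.

\begin{theorem}[Simplified statement of Theorem \ref{thm:main}]\label{thm:intro}
There is an absolute constant $C$ such that, if $np\ge C\log n$ and $d\ge C\log^3 n$, then $G(n,p,d)$ is globally synchronizing with probability at least $1-6/n$. In particular, this holds in both regimes above.
\end{theorem}

The idea is to reveal the vertices one at a time. Given the earlier points, the edges from a new vertex to the old ones have a covariance matrix whose entries each involve just two caps. For $d\ge C\log^3n$, an explicit density in the plane shows that every off-diagonal entry is a small fraction of $p^2$, so a row sum bounds the norm of this matrix. No spherical harmonics or integral operators are needed. Each new vertex also adds one row to the lower triangle of the centered adjacency matrix, so the norm of that triangle can be followed by induction, without decoupling or counting walks. A direct comparison of first- and second-order conditions then gives synchronization.

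Several ingredients are borrowed ideas, although we prove each one in the form we use. Applying a Chernoff-type bound to a sum of outer products of rows or columns is also the strategy of \cite{FZ}. Keeping only the lower triangle is the usual way to turn a degenerate $U$-statistic into a martingale. Other sources are credited where they enter.

Sections \ref{sec:kuramoto} and \ref{sec:rgg} contain the whole proof of Theorem \ref{thm:intro}. Section \ref{sec:small} is a supplement. It replaces the row sum by a rotation argument and, still for $np\ge C\log n$, reaches $d\ge C\log(2/p)$. This is the range of \cite{FZ}, now without an upper bound on $p$.

\subsection*{Notation}
We write $\one$ for the all-ones vector, $J=\one\one^T$, and $I$ for the identity. The symbol $\|\cdot\|$ is the Euclidean norm of a vector, the $L^2$ norm of a function, or the operator norm of a matrix, and $\preceq$ is the positive semidefinite order. The uniform probability measure on $\mathbb{S}^{d-1}$ is $\mu$. Logarithms are natural, and constants in $O(\cdot)$ are absolute. Throughout, $n\ge2$, $d\ge4$ and $0<p\le1$.

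\section{Preliminaries on the Energy Landscape}\label{sec:kuramoto}

We use the same notion of synchronization as \cite{ABI}.

\begin{definition}
A graph $G$ is globally synchronizing if $\theta_1=\dots=\theta_n$ modulo $2\pi$ at every local minimum of \eqref{eq:energy}.
\end{definition}

The following criterion is of the same kind as those in \cite{expander,REW,mcrae}. Its proof is short because we do not need good constants. The first half is the Hessian test of \cite{LXB}. The second half adapts the analysis of the generalized power method in \cite{boumal,LYS}.

\begin{theorem}\label{thm:det}
Suppose that every degree of $G$ is at least $np/2$ and that $\Delta=A-pJ$ satisfies $\|\Delta\|<np/8$. Then $G$ is globally synchronizing.
\end{theorem}

\begin{proof}
Let $\theta$ be a local minimum, and put $z_j=e^{\ii\theta_j}$ and $y_j=z_j^2$. After a common shift of the phases, $\rho=\frac1n\sum_j z_j$ is real and nonnegative.

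The Hessian form $v\mapsto\sum_{j,k}a_{jk}\cos(\theta_j-\theta_k)(v_j-v_k)^2$ is nonnegative. Adding its values at $v=\operatorname{Re}z$ and $v=\operatorname{Im}z$, and using $2\cos^2\alpha=1+\cos2\alpha$, we get
\begin{align*}
0&\le\sum_{j,k}a_{jk}\cos(\theta_j-\theta_k)\bigl(2-2\cos(\theta_j-\theta_k)\bigr)
=2z^*Az-\one^TA\one-y^*Ay\\
&\le 2pn^2\rho^2-pn^2+4n\|\Delta\|<pn^2\bigl(2\rho^2-\tfrac12\bigr).
\end{align*}
Hence $\rho>1/2$.

Put $r_j=\bar z_j(Az)_j$. The first two derivatives of $E_G$ in $\theta_j$ are $-2\operatorname{Im}r_j$ and $2\operatorname{Re}r_j$, so $r_j$ is real and nonnegative. Let $u=z-\rho\one$, and let $c_j=\rho\deg(j)\ge np/4$. Then $(Au)_j=r_jz_j-c_j$, and the triangle inequality, used twice, gives
\begin{equation*}
c_j|z_j-1|\le|c_j-r_j|+|r_jz_j-c_j|\le2|(Au)_j|.
\end{equation*}
The vector $u$ is the orthogonal projection of $z-\one$ onto $\one^\perp$. Thus $Au=\Delta u$ and $\|u\|\le\|z-\one\|$, and so
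\begin{equation*}
\frac{np}{4}\|z-\one\|\le2\|\Delta u\|\le2\|\Delta\|\,\|z-\one\|.
\end{equation*}
Since $2\|\Delta\|<np/4$, this forces $z=\one$.
\end{proof}

The proof uses only that the gradient vanishes and the Hessian is positive semidefinite. All our theorems therefore exclude unsynchronized second-order critical points as well.

\section{Random Geometric Graphs on the Sphere}\label{sec:rgg}

\begin{definition}
For $x\in\mathbb{S}^{d-1}$, let $B(x)=\{y\in\mathbb{S}^{d-1}:\langle x,y\rangle\ge t\}$, where $t$ is chosen so that $\mu(B(x))=p$. Let $X_1,\dots,X_n$ be independent points with law $\mu$. The graph $G(n,p,d)$ joins distinct $j,k\in[n]$ when $X_k\in B(X_j)$.
\end{definition}

\begin{theorem}[Main Result]\label{thm:main}
There is an absolute constant $C_d$ such that, if $np\ge10^4\log n$ and $d\ge C_d\log^3n$, then $G(n,p,d)$ is globally synchronizing with probability at least $1-6/n$.
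\end{theorem}

We check the hypotheses of Theorem \ref{thm:det} by means of the $n\times n$ covariance matrix of the caps,
\begin{equation*}
\Sigma_{jk}=\mu\bigl(B(X_j)\cap B(X_k)\bigr)-p^2.
\end{equation*}
We need one standard formula. If $Y$ has law $\mu$ and $\Pi$ is the orthogonal projection onto a two-dimensional subspace, then $\Pi Y$ has density $\frac{d-2}{2\pi}(1-\|y\|^2)^{(d-4)/2}$ on the unit disc. In polar coordinates this gives
\begin{equation}\label{eq:tail}
\p(\|\Pi Y\|>h)=(1-h^2)^{(d-2)/2}\le e^{-dh^2/4},\qquad 0\le h\le1.
\end{equation}

The first of two preliminary lemmas says that the caps are almost pairwise independent.

\begin{lemma}\label{lem:caps}
There is an absolute constant $C_d$ such that, if $d\ge C_d\log^3n$, then with probability at least $1-1/n$,
\begin{equation*}
|\Sigma_{jk}|\le\frac{p^2}{2000}+\frac{3}{n^3}\qquad\text{for all }j\ne k.
\end{equation*}
\end{lemma}

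\begin{proof}
Let $\varepsilon=1/2000$ and $\tau=\sqrt{12\log n/d}$. Both $\tau$ and $d\tau^3$ are $O(C_d^{-1/2})$, and we may assume $\tau\le1/4$. By \eqref{eq:tail}, $\p(|\langle Y,x\rangle|>\tau)\le n^{-3}$ for every unit vector $x$. Hence, with probability at least $1-1/n$, we have $|\langle X_j,X_k\rangle|\le\tau$ for all $j\neq k$. The measure of $B(x)\cap B(x')$ depends only on $s=\langle x,x'\rangle$; call it $q(s)$. It suffices to bound $|q(s)-p^2|$ for $|s|\le\tau$.

By a linear change of variables in the plane spanned by $x$ and $x'$, the pair $(\langle Y,x\rangle,\langle Y,x'\rangle)$ has density
\begin{equation*}
f_s(a,b)=\frac{d-2}{2\pi\sqrt{1-s^2}}\left(1-\frac{a^2+b^2-2sab}{1-s^2}\right)_+^{(d-4)/2}.
\end{equation*}
For $|a|,|b|,|s|\le\tau$, the expression in parentheses is at least $1/2$ and equals $1-a^2-b^2+O(\tau^3)$. Thus, for $|s|,|s'|\le\tau$, we have $\log(f_s/f_{s'})=O(\tau^2+d\tau^3)$ on the square $[-\tau,\tau]^2$. For large $C_d$ this gives $f_s\le(1+\varepsilon)f_{s'}$ on the square. The mass of $f_s$ outside the square is at most $2n^{-3}$, so integrating over $\{a\ge t,\ b\ge t\}$ yields
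\begin{equation}\label{eq:compare}
q(s)\le(1+\varepsilon)q(s')+2n^{-3}\qquad\text{for }|s|,|s'|\le\tau.
\end{equation}

Now let $S=\langle X_1,X_2\rangle$, and take $Y$ independent of $X_1,X_2$. Conditioning on $Y$ shows that $\Ex q(S)=\p(X_1,X_2\in B(Y))=p^2$. Substitute $S$ for either argument in \eqref{eq:compare} and take expectations. Since $0\le q\le1$ and $\p(|S|>\tau)\le n^{-3}$, we find for $|s|\le\tau$ that
\begin{equation*}
q(s)\le(1+\varepsilon)p^2+3n^{-3}\qquad\text{and}\qquad p^2\le(1+\varepsilon)q(s)+3n^{-3}.
\end{equation*}
Together these give $|q(s)-p^2|\le\varepsilon p^2+3n^{-3}$.
\end{proof}

The second lemma is a crude rank-one form of the matrix Chernoff bound for adapted sequences \cite{tropp11}. We use the trace exponential of Ahlswede and Winter \cite{AW}, with the identity subtracted as in \cite[Chapter 7]{tropp15}. In rank one, H\"older's inequality can replace the usual Golden--Thompson inequality.

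\begin{lemma}\label{lem:rankone}
Let $v_1,\dots,v_n$ be random vectors in $\mathbb{R}^N$ adapted to a filtration $(\mathcal{F}_i)_{i=0}^n$. Suppose that $\|v_i\|\le1$ and $\Ex[v_iv_i^T\mid\mathcal{F}_{i-1}]\preceq\sigma I$ for all $i$, where $\sigma\ge0$ is deterministic. Then, with probability at least $1-3/n$,
\begin{equation*}
\Bigl\|\sum_{i=1}^n v_iv_i^T\Bigr\|\le2n\sigma+2\log n.
\end{equation*}
\end{lemma}

\begin{proof}
Let $M\succeq0$ and $\|v\|\le1$. In the expansion of $(M+vv^T)^k$, a product with $\ell\ge1$ factors $vv^T$ has trace $\prod_{r=1}^{\ell}v^TM^{k_r}v$, where $k_r\ge0$ and $\sum_rk_r=k-\ell$. This trace is at most $v^TM^{k-\ell}v$. Indeed, by scaling it is enough to consider $\|v\|=1$. The numbers $v^TM^jv$ are then the moments of a nonnegative random variable, and H\"older's inequality applies. Therefore
\begin{equation*}
\tr(M+vv^T)^k\le\tr M^k+v^T\bigl((M+I)^k-M^k\bigr)v.
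\end{equation*}
Dividing by $k!$, summing over $k$ and using $e-1\le2$, we obtain
\begin{equation*}
\tr e^{M+vv^T}\le\tr e^M+2v^Te^Mv\le\tr e^M+2v^T(e^M-I)v+2.
\end{equation*}

Put $M_i=\sum_{j\le i}v_jv_j^T$ and $\Phi_i=\tr(e^{M_i}-I)$. As $e^{M_{i-1}}-I\succeq0$, the last display gives $\Ex[\Phi_i\mid\mathcal{F}_{i-1}]\le(1+2\sigma)\Phi_{i-1}+2$. Since $\Phi_0=0$, it follows that $\Ex\Phi_n\le2ne^{2n\sigma}$. Hence $\Ex e^{\|M_n\|}\le1+\Ex\Phi_n\le3ne^{2n\sigma}$, and Markov's inequality finishes the proof.
\end{proof}

The central step reduces synchronization to a bound on $\|\Sigma\|$.

\begin{lemma}\label{lem:reduce}
If $np\ge10^4\log n$, then
\begin{equation*}
\p\bigl(G(n,p,d)\text{ is not globally synchronizing}\bigr)\le\p\Bigl(\|\Sigma\|>\frac{np^2}{1000}\Bigr)+\frac5n.
\end{equation*}
\end{lemma}

\begin{proof}
Write $\Delta=W+W^T-pI$, where $W$ is strictly lower triangular. Let $w_i\in\mathbb{R}^n$ be the $i$-th row of $W$, viewed as a column vector. Its $j$-th entry is $a_{ij}-p$ for $j<i$ and zero otherwise, and $W^TW=\sum_iw_iw_i^T$.

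Let $\mathcal{F}_i$ be generated by $X_1,\dots,X_i$. Then $w_i$ is $\mathcal{F}_i$-measurable. Since $X_i$ is independent of $\mathcal{F}_{i-1}$, the matrix
\begin{equation*}
\Gamma_i=\Ex[w_iw_i^T\mid\mathcal{F}_{i-1}]
\end{equation*}
is the upper left $(i-1)\times(i-1)$ block of $\Sigma$, padded with zeros. In particular, $\|\Gamma_i\|\le\|\Sigma\|$. Define
\begin{equation*}
v_i=\begin{cases}w_i/\sqrt{3np}&\text{if }\|w_i\|^2\le3np\text{ and }\|\Gamma_i\|\le np^2/1000,\\0&\text{otherwise.}\end{cases}
\end{equation*}
Because $\Gamma_i$ is $\mathcal{F}_{i-1}$-measurable, Lemma \ref{lem:rankone} applies to these vectors with $\sigma=p/3000$. Its conclusion fails with probability at most $3/n$.

Given $X_i$, the degree of $i$ is binomial with mean $m=(n-1)p$. Our hypothesis forces $n>200$, so $m\ge0.9np$. The Chernoff bound gives $\p(|\deg(i)-m|>m/3)\le2e^{-m/27}\le2n^{-2}$. Hence all degrees lie in $[np/2,2np]$, except with probability at most $2/n$.

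Suppose that neither failure occurs and that $\|\Sigma\|\le np^2/1000$. Then $\|w_i\|^2\le\deg(i)+np^2\le3np$, so $w_i=\sqrt{3np}\,v_i$ for every $i$. Therefore
\begin{equation*}
\|W\|^2=3np\,\Bigl\|\sum_iv_iv_i^T\Bigr\|\le\frac{(np)^2}{500}+6np\log n\le(0.06\,np)^2.
\end{equation*}
Thus $\|\Delta\|\le0.12\,np+p<np/8$, and Theorem \ref{thm:det} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The diagonal entries of $\Sigma$ equal $p-p^2$, and the norm of a symmetric matrix is at most its largest absolute row sum. By Lemma \ref{lem:caps}, with probability at least $1-1/n$,
\begin{equation*}
\|\Sigma\|\le p+\frac{np^2}{2000}+\frac{3}{n^2}\le2p+\frac{np^2}{2000}\le\frac{np^2}{1000},
\end{equation*}
where we used $np\ge4000$. Lemma \ref{lem:reduce} completes the proof.
\end{proof}

\section{Improvement when $d$ is small}\label{sec:small}

The assumption $d\ge C_d\log^3n$ served only to bound $\|\Sigma\|$ entry by entry. Bounding $\|\Sigma\|$ by a second application of Lemma \ref{lem:rankone} allows much smaller dimensions. Nothing in this section is needed for Theorem \ref{thm:main}.

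\begin{theorem}\label{thm:small}
If $np\ge10^4\log n$ and $d\ge4\cdot10^4\log(100/p)$, then $G(n,p,d)$ is globally synchronizing with probability at least $1-8/n$.
\end{theorem}

As in \cite{FZ}, we consider the cap operator $Tf(x)=\int_{B(x)}f\,d\mu$ on $L^2(\mu)$. It is bounded and self-adjoint, and it preserves the functions of mean zero. Estimates like the next one appear in \cite{LMSYexp,FZ}. We derive it from the known principle that contraction of Lipschitz constants bounds the spectrum; see \cite{ollivier}.

\begin{lemma}\label{lem:rotation}
If $d\ge4\cdot10^4\log(100/p)$, then $\|Tf\|\le\frac{p}{50}\|f\|$ for every $f\in L^2(\mu)$ of mean zero.
\end{lemma}

\begin{proof}
By density, we may assume that $f$ is Lipschitz and $\|f\|=1$. Given $x,x'\in\mathbb{S}^{d-1}$, let $\Pi$ project onto a two-dimensional subspace containing both. Let $R$ rotate this subspace so that $Rx=x'$, fixing its orthogonal complement. Then $R$ preserves $\mu$, maps $B(x)$ onto $B(x')$, and satisfies $\|Ry-y\|=\|x-x'\|\,\|\Pi y\|$. Hence
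\begin{equation*}
|Tf(x')-Tf(x)|\le\int_{B(x)}|f(Ry)-f(y)|\,d\mu(y)\le\Lip(f)\,\|x-x'\|\int_{B(x)}\|\Pi y\|\,d\mu(y).
\end{equation*}
By \eqref{eq:tail} with $h=1/100$, the last integral is at most $ph+e^{-dh^2/4}\le p/50$. Iterating, we get $\Lip(T^kf)\le(p/50)^k\Lip(f)$.

Now $T^kf$ has mean zero and the sphere has diameter $2$, so $\|T^kf\|\le2(p/50)^k\Lip(f)$. Also $\|Tf\|^k\le\|T^kf\|$, by the spectral theorem and Jensen's inequality. Take $k$-th roots and let $k\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:small}]
Let $\phi_x$ be the indicator function of $B(x)$ minus $p$. Then $\Sigma$ is the Gram matrix of the independent functions $\phi_{X_1},\dots,\phi_{X_n}$, and $\|\phi_x\|^2\le p$. For $f\in L^2(\mu)$ we have $\langle\phi_x,f\rangle=T(f-\int f\,d\mu)(x)$, so Lemma \ref{lem:rotation} gives
\begin{equation*}
\Ex\langle\phi_{X_i},f\rangle^2\le\frac{p^2}{2500}\|f\|^2.
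\end{equation*}
Let $v_i\in\mathbb{R}^N$ consist of the first $N$ coordinates of $\phi_{X_i}/\sqrt p$ in a fixed orthonormal basis of $L^2(\mu)$. Lemma \ref{lem:rankone} applies with $\sigma=p/2500$. The Gram matrix of the $v_i$ has the same norm as $\sum_iv_iv_i^T$, and it increases to $\Sigma/p$ in the order $\preceq$ as $N\to\infty$. Hence, with probability at least $1-3/n$,
\begin{equation*}
\|\Sigma\|\le\frac{np^2}{1250}+2p\log n\le\frac{np^2}{1250}+\frac{np^2}{5000}=\frac{np^2}{1000}.
\end{equation*}
The theorem follows from Lemma \ref{lem:reduce}.
\end{proof}

\end{document}
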